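\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\Herm{\mathbb{H}}
\def\cM{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\hre}{hre}
\DeclareMathOperator{\qre}{qre}
\DeclareMathOperator{\qe}{qe}

\title[Barriers for hyperbolic relative entropy]{Self-Concordant Barriers for Relative Entropy\\ over Arbitrary Hyperbolicity Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Karimi and Tun\c{c}el proved that the natural logarithmic barrier for the epigraph of vector relative entropy is self-concordant. Fawzi and Saunderson proved the same for quantum relative entropy. We show that these are the cases $p=x_1\cdots x_d$ and $p=\det$ of a theorem that holds for every hyperbolic polynomial $p$ of degree $d$. We obtain: (1) a self-concordant barrier with parameter $2d+1$ for the epigraph of the relative entropy associated with $p$; (2) the same for the hockey-stick $f$-divergence of every operator convex function $f$; (3) a matching lower bound whenever the hyperbolicity cone has a chain of faces of length $d$; and (4) a necessary and sufficient condition for a signed combination of entropies to be operator convex along lines, which gives new barriers for matrices as well. The proofs do not use determinantal representations, which need not exist.
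\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Consider a convex optimization problem in Domain-Driven form,
\begin{equation}\label{eq:main}
\inf_x\{\langle c,x\rangle : Ax\in D\},\qquad D=D_1\oplus\cdots\oplus D_k .
\end{equation}
Given a $\vartheta$-\emph{self-concordant (s.c.)\ barrier} for $D$, a path-following method reduces the optimality gap by a factor $\epsilon$ in $O(\sqrt{\vartheta}\ln(1/\epsilon))$ iterations \cite{NN}. A convex set can therefore serve as a block $D_i$ once we know a computable s.c.\ barrier for it with a small parameter.

The solver DDS of Karimi and Tun\c{c}el \cite{KT} accepts, among other blocks, hyperbolicity cones and the epigraphs of vector and quantum relative entropy. It is proved in \cite[Appendix E]{KT} that
\begin{equation}\label{eq:KT}
-\ln\Big(t-\sum_{i=1}^d x_i\ln(x_i/y_i)\Big)-\sum_{i=1}^d\ln x_i-\sum_{i=1}^d\ln y_i
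\end{equation}
is a $(2d+1)$-s.c.\ barrier. Self-concordance of the analogous function of two $d$-by-$d$ matrices was left open there. Fawzi and Saunderson \cite{FS} proved it, and showed that $2d+1$ is optimal in both cases. He, Saunderson and Fawzi then treated compositions with positive linear maps \cite{HSF1}, and identified operator convexity along lines as a sufficient condition for such results \cite{HSF2}. The relative entropies in these papers are functions of Hermitian matrices. On Euclidean Jordan algebras, spectral functions of one argument are treated in \cite{FT,CKV}.

In this article we consider the relative entropy $\hre(x,y)$ associated with an arbitrary hyperbolic polynomial $p$ of degree $d$, and prove that
\begin{equation}\label{eq:barrier}
\Phi(t,x,y):=-\ln\big(t-\hre(x,y)\big)-\ln p(x)-\ln p(y)
\end{equation}
is a $(2d+1)$-s.c.\ barrier for its epigraph. The main differences from the earlier results are as follows.
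\begin{itemize}
\item There is no assumption on $p$ other than hyperbolicity. The result contains \eqref{eq:KT} and the quantum relative entropy barrier of \cite{FS}, with the same parameter. It also covers all Euclidean Jordan algebras, elementary symmetric polynomials, derivatives of the determinant, and matroids with the half-plane property. In all these cases $2d+1$ is optimal.
\item The result does not follow from the matrix case by a linear substitution. We show that such a substitution can exist only if the hyperbolicity cone is spectrahedral.
\item The proof rests on an exact criterion. A signed combination of entropies is operator convex along lines if and only if the same combination of ``sums of negative eigenvalues'' is nonnegative. For matrices this gives barriers for entropy differences under maps that are positive but not completely positive, and for weighted differences down to the trace-norm contraction coefficient.
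\end{itemize}

The main text contains the statements and examples, and the proofs are in the appendices. Section \ref{sec:hyper} recalls what we need about hyperbolic polynomials. Sections \ref{sec:HRE}--\ref{sec:signed} treat relative entropy, $f$-divergences, and signed combinations of entropies. Appendix \ref{app:der} derives an integral formula for the derivatives of the entropy, and explains how to evaluate \eqref{eq:barrier} with its gradient and Hessian. Appendix \ref{app:oc} proves operator convexity along lines. Appendix \ref{app:bar} deduces the upper and lower bounds on the barrier parameters. Appendix \ref{app:comp} compares the results and proofs with those for matrices.

\subsection{Terminology}
All vector spaces are real and finite-dimensional, and $\Herm^n$ is the space of $n$-by-$n$ Hermitian matrices. We write $\Psi^{(j)}(w)[h^j]$ for the $j$th derivative of $t\mapsto\Psi(w+th)$ at $0$.

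A $\vartheta$-s.c.\ barrier for a closed convex set $D$ is a convex $C^3$ function $G$ on $\inte D$ that tends to $+\infty$ at the boundary and satisfies
\[
|G'''(w)[h^3]|\le 2\big(G''(w)[h^2]\big)^{3/2},\qquad \big(G'(w)[h]\big)^2\le\vartheta\, G''(w)[h^2].
\]
It is \emph{logarithmically homogeneous (LH)} if $D$ is a cone and $G(\rho w)=G(w)-\vartheta\ln\rho$ for $\rho>0$. The infimum of the parameters of all s.c.\ barriers for $D$ is denoted by $\vartheta^*(D)$. For a closed convex cone $K$, we let $\len(K)$ be the largest $m$ for which there is a chain of nonempty faces $F_0\subsetneq F_1\subsetneq\cdots\subsetneq F_m=K$.

For a function $\Psi$ on an open convex set $C$, we put
\[
E(\Psi):=\cl\{(t,w)\in\R\oplus C: t\ge\Psi(w)\}.
\]
Following \cite{HSF2}, we call $\Psi$ \emph{operator convex along lines} if $t\mapsto\Psi(w+th)$ is operator convex on $(-1,1)$ whenever $w\pm h\in C$. Here a univariate function is operator convex if its extension to Hermitian matrices of every size is convex in the L\"owner order. Operator convexity along lines implies convexity. It is preserved by affine substitutions, by adding affine functions, by integration against nonnegative measures, and by pointwise limits.

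\section{Hyperbolic polynomials and entropy}\label{sec:hyper}

Let $p$ be a homogeneous polynomial of degree $d\ge1$ on a space $V$, hyperbolic in direction $e$ and scaled so that $p(e)=1$. This means that for every $x\in V$,
\[
p(x-ze)=\prod_{i=1}^d(\lambda_i(x)-z)
\]
with real \emph{eigenvalues} $\lambda_i(x)$. The function $\Tr x:=\sum_i\lambda_i(x)=p'(e)[x]$ is linear. The hyperbolicity cone $\Lambda_+$ consists of the points whose eigenvalues are all nonnegative. Its interior $\Lambda_{++}$ consists of those whose eigenvalues are all positive. We use three classical facts.
\begin{itemize}
\item[(H1)] The cone $\Lambda_{++}$ is convex, and $p$ is hyperbolic in every direction in $\Lambda_{++}$ (G\aa rding \cite{Garding}).
\item[(H2)] The function $F:=-\ln p$ is a $d$-LH-s.c.\ barrier for $\Lambda_+$ (G\"uler \cite{Guler}).
\item[(H3)] For each $k$, the sum of the $k$ largest eigenvalues is a sublinear function on $V$ (Bauschke, G\"uler, Lewis and Sendov \cite{BGLS}).
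\end{itemize}
We define the \emph{entropy} $S$, with the sign that makes it convex, and the function $N$ by
\begin{equation}\label{eq:SN}
\begin{aligned}
S(x)&:=\sum_{i=1}^d\lambda_i(x)\ln\lambda_i(x), && x\in\Lambda_{++},\\
N(x)&:=\sum_{i=1}^d\max\{-\lambda_i(x),0\}, && x\in V.
\end{aligned}
\end{equation}
The function $S$ is real analytic (Appendix \ref{app:der}). The value $N(x)$ is the maximum over $k\in\{0,\ldots,d\}$ of the sum of the $k$ largest eigenvalues of $-x$. Hence $N$ is sublinear by (H3). It vanishes exactly on $\Lambda_+$.

\begin{example}\label{ex:det}
For $p=\det$ on $\Herm^d$ and $e=I$, we have $S(X)=\qe(X):=\Tr(X\ln X)$ and $N(X)=\frac12(\|X\|_*-\Tr X)$, where $\|\cdot\|_*$ is the nuclear (trace) norm.
\end{example}

\section{Hyperbolic relative entropy}\label{sec:HRE}

For $x,y\in\Lambda_{++}$, the \emph{hyperbolic relative entropy} is
\begin{equation}\label{eq:hre}
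\hre(x,y):=S(x)-S(y)-S'(y)[x-y]+\Tr(x-y).
\end{equation}
Up to a linear term, it is the Bregman divergence of $S$. For $p=x_1\cdots x_d$ and $e=(1,\ldots,1)$ it equals $\sum_ix_i\ln(x_i/y_i)$. In Example \ref{ex:det} it equals $\qre(X,Y):=\Tr(X\ln X-X\ln Y)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $p$ be any hyperbolic polynomial of degree $d$. Then $\hre$ is positively homogeneous and operator convex along lines on $\Lambda_{++}\oplus\Lambda_{++}$, and the following hold.
\begin{itemize}
\item[(a)] The function \eqref{eq:barrier} is a $(2d+1)$-LH-s.c.\ barrier for the cone $E(\hre)$.
\item[(b)] More generally, if $G$ is any $\vartheta$-s.c.\ barrier for $\Lambda_+\oplus\Lambda_+$, then $-\ln(t-\hre(x,y))+G(x,y)$ is a $(\vartheta+1)$-s.c.\ barrier for $E(\hre)$. It is LH if $G$ is.
\item[(c)] We have
\[
\max\{2\len(\Lambda_+)+1,\ \vartheta^*(\Lambda_+)\}\ \le\ \vartheta^*(E(\hre))\ \le\ 2\vartheta^*(\Lambda_+)+1 .
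\]
In particular, the parameter in (a) is optimal whenever $\len(\Lambda_+)=d$.
\end{itemize}
\end{theorem}

Some condition is needed for the optimality of $2d+1$. Indeed, replacing $p$ by $p^2$ doubles the degree and changes $E(\hre)$ only by a scaling of $t$. The condition $\len(\Lambda_+)=d$ holds for many standard families.

\begin{example}\label{ex:opt}
Suppose that $a_1,\ldots,a_d\in\Lambda_+$ satisfy
\begin{equation}\label{eq:frame}
p(s_1a_1+\cdots+s_da_d)=\kappa\, s_1\cdots s_d\quad\text{for some }\kappa>0.
\end{equation}
Then $\bar a:=\sum_ia_i$ lies in $\Lambda_{++}$. A point $\sum_is_ia_i$ with some $s_j<0$ cannot lie in $\Lambda_+$, because adding $|s_j|\bar a$ to it would give a zero of $p$ in $\Lambda_{++}$. So $a_1+\cdots+a_{j-1}-\epsilon a_j\notin\Lambda_+$ for all $\epsilon>0$, and $a_j$ is not in the smallest face containing $a_1+\cdots+a_{j-1}$. The smallest faces containing $0,\ a_1,\ a_1+a_2,\ \ldots,\ \bar a$ thus form a chain of length $d$, and $2d+1$ is optimal. Condition \eqref{eq:frame} holds for:
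\begin{itemize}
\item the determinant of a Euclidean Jordan algebra of rank $d$, including the exceptional one, with $a_1,\ldots,a_d$ a Jordan frame;
\item the basis generating polynomial of a rank $d$ matroid with the half-plane property \cite{COSW}, with $a_1,\ldots,a_d$ the unit vectors indexed by a basis (this includes the elementary symmetric polynomials and the V\'amos-like polynomials used in \cite{KT});
\item the derivative of order $n-d$ of $\det$ on $\Herm^n$ in direction $I$, with $a_1,\ldots,a_d$ the first $d$ diagonal matrix units.
\end{itemize}
For instance, the optimal parameter is $9$ for every V\'amos-like polynomial, whatever the number of variables.
\end{example}

One may ask whether Theorem \ref{thm:main} can be obtained by restricting quantum relative entropy to a subspace. The next statement shows what this would require.

\begin{proposition}\label{prop:nored}
Let $L:V\to\Herm^n$ be linear, with $Lx\succ0$ for $x\in\Lambda_{++}$. Suppose that $\hre(x,y)=\qre(Lx,Ly)$ for all $x,y\in\Lambda_{++}$. Then $\Lambda_+=\{x:Lx\succeq0\}$. If in addition $Le=cI$ for a scalar $c$, then $p(x)^n=\det(c^{-1}Lx)^d$.
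\end{proposition}

Br\"and\'en \cite{Branden} proved that no power of the V\'amos polynomial has a definite determinantal representation, so for that polynomial there is no such $L$ with $Le=cI$. For a nonspectrahedral hyperbolicity cone, as constructed in the recent preprint \cite{OpenAI}, there is no such $L$ at all. These two references are not used in any proof.

\section{Hyperbolic \texorpdfstring{$f$}{f}-divergences}\label{sec:f}

Let $f:(0,\infty)\to\R$ be convex and $C^2$. For $x,y\in\Lambda_{++}$ we define
\begin{equation}\label{eq:fdiv}
\begin{aligned}
\Delta_f(x,y):={}&f(1)\Tr y+f'(1)\Tr(x-y)\\
&+\int_0^1f''(\gamma)N(x-\gamma y)\,d\gamma+\int_1^\infty f''(\gamma)N(\gamma y-x)\,d\gamma .
\end{aligned}
\end{equation}
The integrands vanish for small and for large $\gamma$, so $\Delta_f$ is finite. It is positively homogeneous. For $p=x_1\cdots x_d$, Taylor's formula gives $\Delta_f(x,y)=\sum_iy_if(x_i/y_i)$. For density matrices and $f(1)=0$, it is the hockey-stick $f$-divergence of Hirche and Tomamichel \cite{HT}.

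\begin{theorem}\label{thm:f}
Let $p$ be any hyperbolic polynomial of degree $d$. The function $\Delta_f$ is operator convex along lines if and only if $f$ is operator convex on $(0,\infty)$. In that case $\Delta_f$ is $C^\infty$, and statements (a)--(c) of Theorem \ref{thm:main} hold with $\Delta_f$ in place of $\hre$. For $f(\gamma)=\gamma\ln\gamma$ we have $\Delta_f=\hre$.
\end{theorem}

\begin{example}
The theorem applies to $f(\gamma)=\gamma^\alpha$ for $\alpha\in[-1,0]\cup[1,2]$ and to $f(\gamma)=-\gamma^\alpha$ for $\alpha\in[0,1]$. For $d$-by-$d$ matrices this gives optimal barriers, with parameter $2d+1$, for the Hellinger divergences that underlie the R\'enyi divergences of \cite{HT} of order at most $2$. These differ in general from the Petz, maximal and sandwiched divergences treated in \cite{FS,HSF2}. We make no claim for $\alpha\notin[-1,2]$.
\end{example}

\section{Signed combinations of entropies}\label{sec:signed}

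Both theorems above are consequences of one criterion. For $i\in\{1,\ldots,k\}$, let $p_i$ be a hyperbolic polynomial on a space $V_i$, with open cone $\Lambda^i_{++}$ and with functions $S_i$ and $N_i$ as in \eqref{eq:SN}. Let $C$ be a nonempty open convex subset of a space $W$, and let $L_i:W\to V_i$ be affine maps with $L_i(C)\subseteq\Lambda_{++}^i$. For real numbers $c_i$ \emph{of either sign}, define
\begin{equation}\label{eq:PsiGamma}
\Psi(w):=\sum_{i=1}^kc_iS_i(L_iw)\ \ (w\in C),\qquad
\Gamma(w):=\sum_{i=1}^kc_iN_i(L_iw)\ \ (w\in W).
\end{equation}

\begin{theorem}\label{thm:crit}
The function $\Psi$ is operator convex along lines on $C$ if and only if $\Gamma\ge0$ on all of $W$. In that case, for every $\vartheta$-s.c.\ barrier $G$ for $\cl C$, the function $-\ln(t-\Psi(w))+G(w)$ is a $(\vartheta+1)$-s.c.\ barrier for $E(\Psi)$.
\end{theorem}

The condition $\Gamma\geq0$ involves no logarithms and no derivatives. For matrices it is an inequality between nuclear norms, as in the following application. Let $n\ge2$, and let $\cM:\Herm^n\to\Herm^m$ be a positive, trace-preserving linear map with $\cM(I)\succ0$. We do not assume complete positivity. The trace-norm contraction coefficient of $\cM$ is
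\[
\eta(\cM):=\max\{\|\cM(X)\|_*:X\in\Herm^n,\ \Tr X=0,\ \|X\|_*=1\}\ \le\ 1 .
\]

\begin{corollary}\label{cor:pos}
For $\eta\in\R$, the function
\[
\Psi_\eta(X):=\eta\,\qe(X)-\qe(\cM(X))+(1-\eta)(\Tr X)\ln(\Tr X),\qquad X\succ0,
\]
is operator convex along lines if and only if $\eta\ge\eta(\cM)$. For every such $\eta$, and in particular for $\eta=1$,
\[
-\ln\big(t-\Psi_\eta(X)\big)-\ln\det X
\]
is an $(n+1)$-LH-s.c.\ barrier for $E(\Psi_\eta)$. The parameter $n+1$ is optimal.
\end{corollary}

\appendix

\section{Derivatives of the entropy}\label{app:der}

Let $\mathcal C$ be a positively oriented circle in the open right half-plane that encloses the eigenvalues of $x\in\Lambda_{++}$. By the residue theorem,
\begin{equation}\label{eq:contour}
S(x)=\frac1{2\pi \mathrm i}\oint_{\mathcal C}z\ln z\;\frac{\partial_z\,p(x-ze)}{p(x-ze)}\,dz .
\end{equation}
The same circle works in a neighborhood of $x$, so $S$ is real analytic on $\Lambda_{++}$. Directly from \eqref{eq:SN}, for $\rho>0$ and $r\ge0$,
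\begin{equation}\label{eq:basic}
S(\rho x)=\rho S(x)+(\rho\ln\rho)\Tr x,\qquad \frac{d}{dr}S(x+re)=d-F(x+re).
\end{equation}

\subsection{An integral formula}
The following lemma extends a formula of Frenkel \cite{Frenkel} from matrices to hyperbolic polynomials.

\begin{lemma}\label{lem:moment}
For $y\in\Lambda_{++}$, $h\in V$ and every integer $j\ge2$,
\begin{equation}\label{eq:moment}
\frac1{j!}S^{(j)}(y)[h^j]=\int_{-\infty}^{\infty}\frac{N(y+sh)}{|s|\,s^{j}}\,ds .
\end{equation}
If $y\pm h\in\Lambda_{++}$, then for $t\in(-1,1)$,
\begin{equation}\label{eq:line}
S(y+th)=S(y)+tS'(y)[h]+\int_{-1}^1\frac{t^2}{1-\sigma t}\,|\sigma|\,N\Big(y+\frac h\sigma\Big)\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $n_-(a)$ be the number of negative eigenvalues of $a\in V$. We first prove the analogue of \eqref{eq:moment} for $F$ and $n_-$. By (H1), there are real numbers $\mu_1,\ldots,\mu_d$ such that
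\begin{equation}\label{eq:mu}
p(y+sh-zy)=p(y)\prod_{i=1}^d(1+s\mu_i-z)\quad\text{for all }s,z .
\end{equation}
Fix $s$ with $p(y+sh)\neq0$. For $\theta\in[0,1]$, put $e_\theta:=(1-\theta)e+\theta y\in\Lambda_{++}$. The polynomial $z\mapsto p(y+sh-ze_\theta)$ has degree $d$. Its roots are real by (H1), they are nonzero, and they depend continuously on $\theta$. So it has as many negative roots for $\theta=0$ as for $\theta=1$. Hence, for all but finitely many $s$,
\[
n_-(y+sh)=\#\{i:1+s\mu_i<0\}.
\]
For every real $\mu$,
\[
\int_{\{s:\,1+s\mu<0\}}\frac{ds}{|s|\,s^j}=\frac{(-\mu)^j}{j},
\]
and the right side is the coefficient of $s^j$ in $-\ln(1+s\mu)$. By \eqref{eq:mu} with $z=0$, we have $F(y+sh)=F(y)-\sum_i\ln(1+s\mu_i)$ for small $s$. Therefore
\begin{equation}\label{eq:Fmoment}
\frac1{j!}F^{(j)}(y)[h^j]=\int_{-\infty}^\infty\frac{n_-(y+sh)}{|s|\,s^j}\,ds .
\end{equation}

By the first identity in \eqref{eq:basic}, $S^{(j)}$ is homogeneous of degree $1-j$. Thus $S^{(j)}(y+re)=r^{1-j}S^{(j)}(e+y/r)\to0$ as $r\to\infty$. We differentiate the second identity in \eqref{eq:basic} $j$ times in direction $h$ and integrate over $r$, which gives
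\[
S^{(j)}(y)[h^j]=\int_0^\infty F^{(j)}(y+re)[h^j]\,dr .
\]
Now insert \eqref{eq:Fmoment} at the point $y+re$, exchange the integrals, and use
\[
\int_0^\infty n_-(a+re)\,dr=N(a).
\]
This proves \eqref{eq:moment}. Fubini's theorem applies because $N(y+sh)$ vanishes near $s=0$ and is $O(|s|)$ at infinity, so that $\int N(y+sh)|s|^{-j-1}ds<\infty$.

Suppose that $y\pm h\in\Lambda_{++}$. Then $N(y+sh)=0$ for $|s|\le1$, and the substitution $\sigma=1/s$ turns \eqref{eq:moment} into
\[
\frac1{j!}S^{(j)}(y)[h^j]=\int_{-1}^1\sigma^{j-2}\,|\sigma|\,N(y+h/\sigma)\,d\sigma .
\]
The weight $|\sigma|N(y+h/\sigma)=N(|\sigma|y\pm h)$ is bounded. So both sides of \eqref{eq:line} are real analytic on $(-1,1)$, and they have the same Taylor coefficients at $0$. Hence they are equal.
\end{proof}

\subsection{Gradient and Hessian}
This subsection concerns evaluation and is not needed for the proofs. Differentiating \eqref{eq:contour} in $x$ and integrating by parts in $z$ gives, for $j\ge1$,
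\begin{equation}\label{eq:res}
S^{(j)}(x)[h_1,\ldots,h_j]=\frac1{2\pi \mathrm i}\oint_{\mathcal C}(1+\ln z)\,F^{(j)}(x-ze)[h_1,\ldots,h_j]\,dz .
\end{equation}
The factor $F^{(j)}(x-ze)[h_1,\ldots,h_j]$ is a rational function of $z$ with denominator $p(x-ze)^j$. So \eqref{eq:res} is a finite sum of residues at the eigenvalues of $x$.

By \eqref{eq:basic} we have $S'(y)[y]=S(y)+\Tr y$. It follows that
\begin{align*}
\hre(x,y)&=S(x)-S'(y)[x]+\Tr x,\\
\hre'(x,y)[(h,k)]&=S'(x)[h]-S'(y)[h]-S''(y)[x,k]+\Tr h,\\
\hre''(x,y)[(h,k)^2]&=S''(x)[h,h]-2S''(y)[h,k]-S'''(y)[x,k,k].
\end{align*}
Thus the barrier \eqref{eq:barrier}, its gradient and its Hessian are determined by the roots of two univariate polynomials and by the derivatives of $p$ of order at most three along two lines. For example, if the eigenvalues of $y$ are simple, then
\[
\hre(x,y)=\sum_{i=1}^d\lambda_i(x)\ln\lambda_i(x)-\sum_{i=1}^d\frac{p'(y-\lambda_i(y)e)[x]}{p'(y-\lambda_i(y)e)[e]}\,\ln\lambda_i(y).
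\]
See \cite{KT26} for interior-point computations with polynomials given by straight-line programs. As for $-\ln p$ itself, we have no closed form for the Legendre--Fenchel conjugate of \eqref{eq:barrier}.

\section{Operator convexity along lines}\label{app:oc}

A function $g$ is operator convex on $(-1,1)$ if and only if
\begin{equation}\label{eq:Kraus}
g(t)=g(0)+g'(0)t+\int_{[-1,1]}\frac{t^2}{1-\sigma t}\,d\mu(\sigma)
\end{equation}
for a finite nonnegative measure $\mu$. Necessity is \cite[Theorem V.4.6]{Bhatia}. For sufficiency, note that the integrand is $t^2$ when $\sigma=0$. Otherwise it is $\sigma^{-2}(1-\sigma t)^{-1}$ plus an affine function of $t$. Both are operator convex.

\subsection{Signed combinations}

\begin{lemma}\label{lem:crit}
The function $\Psi$ in \eqref{eq:PsiGamma} is operator convex along lines if and only if $\Gamma\ge0$ on $W$.
\end{lemma}

\begin{proof}
Let $w\pm h\in C$. Applying \eqref{eq:line} to each term of $\Psi$ gives
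\begin{equation}\label{eq:Psiline}
\Psi(w+th)=\Psi(w)+t\Psi'(w)[h]+\int_{-1}^1\frac{t^2}{1-\sigma t}\,|\sigma|\,\Gamma\Big(w+\frac h\sigma\Big)\,d\sigma .
\end{equation}
If $\Gamma\ge0$, this is of the form \eqref{eq:Kraus}.

Conversely, let $\Psi$ be operator convex along lines, and let $v\in W$. Choose $w\in C$ and $\epsilon\in(0,1)$ such that $h:=\epsilon(v-w)$ satisfies $w\pm h\in C$. Then $\Psi(w+th)$ has a representation \eqref{eq:Kraus} with $\mu\ge0$. Comparing Taylor coefficients with \eqref{eq:Psiline}, we see that $\mu$ and the signed measure $|\sigma|\Gamma(w+h/\sigma)\,d\sigma$ have the same moments. Polynomials are dense in $C[-1,1]$, so the two measures are equal. The density $|\sigma|\Gamma(w+h/\sigma)$ is continuous for $\sigma\ne0$, and is therefore nonnegative there. Taking $\sigma=\epsilon$ gives $\Gamma(v)\ge0$.
\end{proof}

\subsection{Relative entropy and \texorpdfstring{$f$}{f}-divergences}
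We first treat the hyperbolic analogue of the function $u^2/y$.

\begin{lemma}\label{lem:Q}
The function $Q(y,u):=S''(y)[u^2]$ is operator convex along lines on $\Lambda_{++}\oplus V$.
\end{lemma}

\begin{proof}
For $\epsilon>0$, consider the open convex set $C_\epsilon:=\{(y,u):y\pm\epsilon u\in\Lambda_{++}\}$, and on it the function
\[
Q_\epsilon(y,u):=\epsilon^{-2}\big(S(y+\epsilon u)+S(y-\epsilon u)-2S(y)\big).
\]
This is a signed combination of entropies. The corresponding function $\Gamma$ is
\[
\epsilon^{-2}\big(N(y+\epsilon u)+N(y-\epsilon u)-2N(y)\big),
\]
which is nonnegative on $V\oplus V$ because $N$ is convex. By Lemma \ref{lem:crit}, $Q_\epsilon$ is operator convex along lines on $C_\epsilon$. A closed segment in $\Lambda_{++}\oplus V$ lies in $C_\epsilon$ for all small $\epsilon$, and on it $Q_\epsilon\to Q$ pointwise as $\epsilon\to0$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:f}
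If $f$ is operator convex on $(0,\infty)$, then $\Delta_f$ is $C^\infty$ and operator convex along lines. For $f(\gamma)=\gamma\ln\gamma$ we have $\Delta_f=\hre$.
\end{lemma}

\begin{proof}
An operator convex function on $(0,\infty)$ can be written as
\begin{equation}\label{eq:frep}
f(\gamma)=f(1)+f'(1)(\gamma-1)+\int_{[0,1]}\frac{(\gamma-1)^2}{1+\sigma(\gamma-1)}\,d\mu(\sigma)
\end{equation}
with a finite nonnegative measure $\mu$; see \cite[Theorem 2.2]{FS}. Differentiating twice gives
\begin{equation}\label{eq:f2}
f''(\gamma)=\int_{[0,1]}\frac{2}{(1+\sigma(\gamma-1))^{3}}\,d\mu(\sigma).
\end{equation}

Let $x,y\in\Lambda_{++}$, $u:=x-y$ and $\sigma\in[0,1]$. By \eqref{eq:moment} with $j=2$,
\[
Q(y+\sigma u,u)=2\int_{\R\setminus[0,1]}\frac{N(y+\rho u)}{|\rho-\sigma|^3}\,d\rho ,
\]
where we used that $N(y+\rho u)=0$ for $\rho\in[0,1]$. The substitution $\gamma=1-1/\rho$ maps $\rho>1$ onto $(0,1)$ and $\rho<0$ onto $(1,\infty)$. It satisfies
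\[
y+\rho u=\rho(x-\gamma y),\qquad d\rho=\rho^2\,d\gamma,\qquad \frac{\rho-\sigma}{\rho}=1+\sigma(\gamma-1)>0 .
\]
Since $N$ is positively homogeneous, we obtain
\[
Q(y+\sigma u,u)=\int_0^1\frac{2N(x-\gamma y)}{(1+\sigma(\gamma-1))^3}\,d\gamma+\int_1^\infty\frac{2N(\gamma y-x)}{(1+\sigma(\gamma-1))^3}\,d\gamma .
\]
We integrate this against $\mu$. By Tonelli's theorem, \eqref{eq:f2} and \eqref{eq:fdiv},
\begin{equation}\label{eq:mix}
\Delta_f(x,y)=f(1)\Tr y+f'(1)\Tr(x-y)+\int_{[0,1]}Q\big((1-\sigma)y+\sigma x,\ x-y\big)\,d\mu(\sigma).
\end{equation}
The integrand is smooth in $(\sigma,x,y)$, and $\sigma$ ranges over a compact set. So $\Delta_f$ is $C^\infty$. For each $\sigma$, the integrand is the composition of $Q$ with a linear map that sends $\Lambda_{++}\oplus\Lambda_{++}$ into $\Lambda_{++}\oplus V$. By Lemma \ref{lem:Q}, $\Delta_f$ is operator convex along lines.

For $f(\gamma)=\gamma\ln\gamma$, Taylor's formula at $\gamma=1$ is \eqref{eq:frep} with $f(1)=0$, $f'(1)=1$ and $d\mu=(1-\sigma)\,d\sigma$. By Taylor's formula for $S$, the integral in \eqref{eq:mix} is then $S(x)-S(y)-S'(y)[x-y]$. Hence $\Delta_f=\hre$.
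\end{proof}

\section{The s.c.\ barriers and their parameters}\label{app:bar}

\subsection{Upper bound}
The next lemma is \cite[Theorem 1.1]{HSF2}, which rests on the compatibility theory of \cite[Section 5.1]{NN}. We include the short proof for completeness.

\begin{lemma}\label{lem:upper}
Let $\Psi$ be $C^3$ and operator convex along lines on an open convex set $C$, and let $G$ be a $\vartheta$-s.c.\ barrier for $\cl C$. Then $\Phi(t,w):=-\ln(t-\Psi(w))+G(w)$ is a $(\vartheta+1)$-s.c.\ barrier for $E(\Psi)$. It is LH if $G$ is LH and $\Psi$ is positively homogeneous.
\end{lemma}

\begin{proof}
Fix $w\in C$, $t>\Psi(w)$ and a direction $(\tau,h)$. Put $\delta:=t-\Psi(w)$ and
\[
a:=\frac{\tau-\Psi'(w)[h]}{\delta},\qquad b:=\Big(\frac{\Psi''(w)[h^2]}{\delta}\Big)^{1/2},\qquad c:=\big(G''(w)[h^2]\big)^{1/2}.
\]
A function of the form \eqref{eq:Kraus} satisfies $|g'''(0)|=6|\int\sigma\,d\mu|\le6\int d\mu=3g''(0)$. By the Dikin ellipsoid property, $w\pm h/\kappa\in C$ for every $\kappa>c$. Letting $\kappa\downarrow c$, we get $|\Psi'''(w)[h^3]|\le3c\,\Psi''(w)[h^2]$.

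The derivatives of $\Phi$ in direction $(\tau,h)$ are
\begin{gather*}
\Phi'=-a+G'(w)[h],\qquad \Phi''=a^2+b^2+c^2,\\
\Phi'''=-2a^3-3ab^2+\delta^{-1}\Psi'''(w)[h^3]+G'''(w)[h^3].
\end{gather*}
Hence $(\Phi')^2\le(|a|+\sqrt\vartheta\,c)^2\le(\vartheta+1)\Phi''$. With $u:=|a|+c$,
\[
|\Phi'''|\le2|a|^3+2c^3+3ub^2=u\,(3\Phi''-u^2)\le2(\Phi'')^{3/2},
\]
where the last step maximizes over $u\ge0$.

Let $(t,w)$ tend to a boundary point of $E(\Psi)$. If the limit of $w$ lies in $C$, then $\delta\to0$ and $G$ stays bounded. Otherwise $G\to\infty$, while $\delta$ stays bounded above because $\Psi$ has an affine minorant. In both cases $\Phi\to\infty$. The statement on homogeneity is immediate.
\end{proof}

\subsection{Lower bound}
We use the following result \cite[Theorem 5.4.1]{Nes}. Let $D$ be a closed convex set, let $\bar z\in\inte D$, and let $P_0,\ldots,P_m$ be recession directions of $D$. Suppose that $\bar z-\sum_iP_i\in D$, and that for some $\beta>0$ we have $\bar z-\beta P_i\notin\inte D$ for all $i$. Then $\vartheta^*(D)\ge(m+1)/\beta$. The next lemma extends the lower bounds in \cite[Section 3.3]{FS} to general cones.

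\begin{lemma}\label{lem:lower}
Let $K$ be a closed convex cone with nonempty interior and $m:=\len(K)\ge1$. Let $\Psi$ be convex and positively homogeneous on $\inte K$. Then $\vartheta^*(E(\Psi))\ge m+1$.
\end{lemma}

\begin{proof}
Fix $\beta>1$ and a chain of faces $F_0\subsetneq\cdots\subsetneq F_m$. For any points $a_i\in F_i\setminus F_{i-1}$, we have
\[
z_i:=a_1+\cdots+a_{i-1}-(\beta-1)a_i\notin K .
\]
Indeed, $z_i+(\beta-1)a_i$ lies in the face $F_{i-1}$, so $z_i\in K$ would force $a_i\in F_{i-1}$.

Since $K$ is closed, we can scale down $a_2,a_3,\ldots,a_m$, in this order, so that $z_i+a_{i+1}+\cdots+a_m\notin K$ for every $i$. In other words,
\begin{equation}\label{eq:out}
\bar a-\beta a_i\notin K\quad(i=1,\ldots,m),\qquad\text{where }\bar a:=a_1+\cdots+a_m .
\end{equation}
These conditions are open in $(a_1,\ldots,a_m)$. After a small perturbation, \eqref{eq:out} holds with all $a_i\in\inte K$.

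For $M>0$, put $P_0:=(M,0)$, $P_i:=(\Psi(a_i),a_i)$ for $i\ge1$, and $\bar z:=\sum_{i=0}^mP_i$. All the $P_i$ lie in the closed convex cone $E(\Psi)$, so they are recession directions. Also $\bar z-\sum_iP_i=0\in E(\Psi)$. Since $\Psi(\bar a)\le\sum_i\Psi(a_i)$, the point $\bar z$ is interior. For $i\ge1$, \eqref{eq:out} gives $\bar z-\beta P_i\notin E(\Psi)$. Finally,
\[
\bar z-\beta P_0=\Big(\sum_{i=1}^m\Psi(a_i)-(\beta-1)M,\ \bar a\Big)
\]
is not in $\inte E(\Psi)$ when $M$ is large. Hence $\vartheta^*(E(\Psi))\ge(m+1)/\beta$. Now let $\beta\downarrow1$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
The function $\Psi$ is real analytic on $C$. Combine Lemmas \ref{lem:crit} and \ref{lem:upper}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:f} and \ref{thm:main}]
By \eqref{eq:fdiv} and Taylor's formula, $\Delta_f(\gamma e,e)=d\cdot f(\gamma)$. So if $\Delta_f$ is operator convex along lines, then $f$ is operator convex. The converse, the smoothness of $\Delta_f$, and the identification of $\hre$ are Lemma \ref{lem:f}. It remains to prove (a)--(c) for $\Delta_f$ with $f$ operator convex.

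Statement (b) follows from Lemma \ref{lem:upper}. Taking $G(x,y)=F(x)+F(y)$ and using (H2) gives (a). Taking $G(x,y)=G_0(x)+G_0(y)$, for an arbitrary s.c.\ barrier $G_0$ for $\Lambda_+$, gives the upper bound in (c).

Products of faces are faces, so $\len(\Lambda_+\oplus\Lambda_+)\ge2\len(\Lambda_+)$. Lemma \ref{lem:lower} then gives $\vartheta^*(E(\Delta_f))\ge2\len(\Lambda_+)+1$.

Finally, $\Delta_f(x,x)=f(1)\Tr x$. So the preimage of $\inte E(\Delta_f)$ under the affine map $x\mapsto(1+f(1)\Tr x,x,x)$ is $\Lambda_{++}$. Composing a s.c.\ barrier for $E(\Delta_f)$ with this map gives one for $\Lambda_+$ with the same parameter. Hence $\vartheta^*(E(\Delta_f))\ge\vartheta^*(\Lambda_+)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pos}]
The function $\Psi_\eta$ is of the form \eqref{eq:PsiGamma}, for the determinants on $\Herm^n$, $\Herm^m$ and $\Herm^1=\R$. Since $\cM$ preserves the trace, $\Psi_\eta$ is positively homogeneous by \eqref{eq:basic}, and Example \ref{ex:det} gives
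\[
2\Gamma(X)=\eta\big(\|X\|_*-|\Tr X|\big)+|\Tr X|-\|\cM(X)\|_* .
\]
If $\Gamma\ge0$, then restricting to traceless $X$ shows that $\eta\ge\eta(\cM)$.

Conversely, let $\eta\ge\eta(\cM)$ and $X\neq0$. As $\Gamma$ is even, we may assume that $\Tr X\ge0$. Let $X=X_+-X_-$ be the decomposition into positive and negative parts, and put
\[
X_0:=\frac{\Tr X_-}{\Tr X_+}\,X_+-X_- .
\]
Then $\Tr X_0=0$ and $\|X_0\|_*=\|X\|_*-\Tr X$. Also $X-X_0\succeq0$, so $\|\cM(X-X_0)\|_*=\Tr X$. The triangle inequality gives
\[
\|\cM(X)\|_*\le\eta\big(\|X\|_*-\Tr X\big)+\Tr X,
\]
that is, $\Gamma(X)\ge0$. The corollary now follows from Lemmas \ref{lem:crit}, \ref{lem:upper} and \ref{lem:lower}, since the positive semidefinite cone in $\Herm^n$ has a chain of faces of length $n$.
\end{proof}

\section{Comparison with related results for matrices}\label{app:comp}

\subsection{Linear reductions}
By the Helton--Vinnikov theorem \cite{HV}, a question about eigenvalues on a three-dimensional subspace containing $e$ is a question about symmetric matrices. This suffices for $S$, whose restriction to a line involves only $e$, a point and a direction. The restriction of $\hre$ to a line involves $e$, two points and two directions, so that argument does not apply. Proposition \ref{prop:nored} addresses global reductions.

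\begin{proof}[Proof of Proposition \ref{prop:nored}]
Setting $y=e$ in the hypothesis shows that $S(x)-\qe(Lx)$ is affine on $\Lambda_{++}$. This function and its negative are therefore both operator convex along lines. Let $N_{\det}$ be the function $N$ of Example \ref{ex:det}. Lemma \ref{lem:crit} gives
\[
N(x)=N_{\det}(Lx)\quad\text{for all }x\in V.
\]
Comparing zero sets, we get $\Lambda_+=\{x:Lx\succeq0\}$.

Suppose that $Le=cI$, and let $\nu_1,\ldots,\nu_n$ be the eigenvalues of $c^{-1}Lx$. Replacing $x$ by $x-re$ gives
\[
\sum_{i=1}^d\max\{r-\lambda_i(x),0\}=c\sum_{j=1}^n\max\{r-\nu_j,0\}\quad\text{for all }r\in\R .
\]
By comparing the jumps in slope, the multiplicity of each number among the $\lambda_i(x)$ is $c$ times its multiplicity among the $\nu_j$. Hence $d=cn$ and $p(x)^n=\det(c^{-1}Lx)^d$.
\end{proof}

\subsection{Earlier barriers \texorpdfstring{\cite{KT,FS,HSF1,HSF2}}{}}
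The proof of \eqref{eq:KT} in \cite{KT} checks compatibility for one coordinate and then sums. For quantum relative entropy, \cite{FS,HSF1} write $\qre$ as a positive linear functional of a noncommutative perspective of $X\otimes I$ and $I\otimes\bar Y$. The compatibility of such perspectives is proved by direct matrix calculations in \cite{FS}, and from their convexity in all matrix sizes in \cite{HSF2}. A hyperbolic polynomial comes with no matrix product and no tensor product, and the argument above uses the convexity of $N$ in their place. From \cite{HSF2} we take the principle that operator convexity along lines implies self-concordance.

For completely positive $\cM$ and $\eta=1$, the barrier of Corollary \ref{cor:pos} follows from \cite[Corollary 1.3]{HSF1} by a Stinespring dilation. To our knowledge, it is new for general positive maps and for $\eta(\cM)\le\eta<1$.

\subsection{Integral representations \texorpdfstring{\cite{Frenkel,HT,YG}}{}}
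For matrices, Frenkel \cite{Frenkel} expressed relative entropy and the higher derivatives of the entropy through traces of negative parts, in order to prove data processing inequalities. Yoeli and Gour \cite{YG} derive his relative entropy formula by counting eigenvalues, which is also the mechanism in Lemma \ref{lem:moment}. Definition \eqref{eq:fdiv} is modeled on that of Hirche and Tomamichel \cite{HT}. They observed that it makes joint convexity immediate, and they bounded the contraction coefficient of relative entropy under a quantum channel by that of the trace norm. The additional step taken here is to read \eqref{eq:line} as the representation \eqref{eq:Kraus} of an operator convex function. Its measure is explicit and depends linearly on $N$, so cancellations between different entropies can be controlled exactly.

\end{document}
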